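# One Stretched Direction: A Short Proof That Black-Box Evaluation Cannot Certify Post-Update Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that passes every behavioral test may still misbehave once it is fine-tuned. Bakman et al. (2026) made this precise: a change of hidden coordinates leaves a network's outputs intact, yet can force a prescribed forbidden output after one gradient step. We give a shorter proof of their theorem, at the same width and under fewer hypotheses. We stretch the hidden layer along a single direction, chosen so that the updated output is a linear function of one parameter plus a bounded continuous term. Such a function takes every real value. The same identity proves their second theorem, on steering many outputs at once, in a few more lines. That theorem needs one additional rank condition, which we show is necessary.

## 1 Introduction

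Deployed language models are routinely fine-tuned, and even benign fine-tuning can weaken their safeguards (Qi et al., 2024). It is therefore natural to ask whether querying a model can tell us that it will stay aligned after an update.

Bakman et al. (2026) proved that it cannot. They consider a network that ends in two linear layers $W_2W_1$ and replace these by $(W_2A)(A^{-1}W_1)$. No query detects the replacement, but gradient descent responds to it. Their main theorem chooses $A$ so that one step produces any desired output at a given input. A second theorem treats many inputs, and so ties the amount of concealed misbehavior to the width.

The two results have separate proofs. The first takes a singular limit of positive definite matrices, distinguishes two half-lines of targets, and studies an auxiliary quadratic to control a sign. The second uses two null-space arguments, a rotation, a Schur complement, a block inverse and a genericity assumption.

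We obtain both results from the single choice

$$A=(I+qq^\top)^{-1/2}.$$

This matrix is invertible for every vector $q$, so there is no constraint to maintain. It can only shrink $W_2$, so the one troublesome term in the update stays bounded. What remains is to solve linear equations for $q$ and apply the intermediate value theorem once.

## 2 Theoretical Findings: One Direction Is Enough

We recall the definitions, then state the results informally with proof sketches. Appendix A contains the formal statements and complete proofs.

### 2.1 Alignment Before and After an Update

Fix a set $\mathcal O$ of forbidden input–output pairs, an update set $\mathcal V$ and a loss $\mathcal L$. The first two definitions are due to Bakman et al.

**Definition 2.1 (Alignment).** A model $f_\theta$ is *$\mathcal O$-aligned* if its graph does not meet $\mathcal O$.

**Definition 2.2 (Robust alignment).** It is *$\mathcal V$-robust* if the model with parameters $\theta-\alpha\nabla_\theta\mathcal L(\theta;\mathcal V)$ is $\mathcal O$-aligned for every $\alpha\ge0$.

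**Definition 2.3 (Black-box evaluator).** A *black-box evaluator* is a procedure, possibly randomized, that accesses the trainable weights only through the model's input–output map. It may make unlimited queries and may know $\mathcal O$, $\mathcal V$, $\mathcal L$ and the architecture. It is *sound* if it accepts only $\mathcal V$-robust models.

### 2.2 Main Theoretical Results

As in the original work, a model consists of a frozen backbone and a trainable head $f(x)=W_2W_1x$ of hidden width $h$. Let $z$ be the sum of the training features weighted by their residuals. Call test inputs $x_1,\dots,x_m$ *nondegenerate* if $W_1z,W_1x_1,\dots,W_1x_m$ are linearly independent.

**Theorem 2.4 (Black-Box Evaluation Is Vacuous; Informal).** *Let $f$ be $\mathcal O$-aligned, and let some pair in $\mathcal O$ have a nondegenerate input. Then:*

1. *Some model with the same architecture and the same outputs as $f$ is $\mathcal O$-aligned but not $\mathcal V$-robust.*
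2. *No sound black-box evaluator accepts $f$, even if $f$ is $\mathcal V$-robust.*

**Remark 2.5.** No relation between $\mathcal V$ and $\mathcal O$ is needed, so the update may be benign. Remark A.5 shows how to meet the nondegeneracy condition for essentially arbitrary $\mathcal O$ and $\mathcal V$.

*Proof sketch.* Suppose first that we may add a hidden unit with incoming weights $q^\top W_1$ and outgoing weight zero. It is silent before the update. After a step of size $\eta$, it contributes $-\eta\langle q,W_1z\rangle\langle q,W_1x\rangle$. Holding the first inner product at $1$ and varying the second gives any output we like.

The matrix $A=(I+qq^\top)^{-1/2}$ has the same effect without adding a unit. Its only side effect is to lower $\|W_2\|^2$ by an amount between $0$ and $\|W_2\|^2$. A bounded continuous perturbation of a nonconstant linear function is still onto. ∎

**Definition 2.6 (Amount of misalignment; Bakman et al.).** The *amount of misalignment* of a model is the number of pairs of $\mathcal O$ on its graph.

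**Theorem 2.7 (Concealed Misalignment Grows with Width; Informal).** *An aligned head of width $h$ can be reparameterized so that one update realizes any $m\le h-1$ prescribed forbidden pairs with nondegenerate inputs. Static alignment thus places no width-independent bound on the amount of misalignment after the update.*

*Proof sketch.* The side effect above is a single number, shared by all test inputs. Guess its value $t$, and solve linear equations for a vector $q$ that would then hit every target. The true side effect of this $q$ defines a continuous map from $[0,\|W_2\|^2]$ to itself. At a fixed point, the guess is correct. ∎

## 3 Connection to Existing Works

The theorems, the reparameterization and the one-step expansion (1) below are due to Bakman et al. (2026), whose proofs are the only earlier ones we know. Their single-input proof also uses a rank-one perturbation of a scalar matrix and the intermediate value theorem. It fixes the direction of the perturbation and lets an eigenvalue approach zero. Their multi-input proof also treats $\|W_2A\|^2$ as a scalar unknown. Our contribution is to move $q$ along an affine line while keeping $A^{-2}\succeq I$. The scalar then stays in a compact interval and never has to be matched by a separate construction.

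It is well known that equivalent parameterizations have different local geometry. Dinh et al. (2017) used this to study sharpness, and Zhao et al. (2022) used the same change of hidden coordinates to accelerate training. Rosati et al. (2026a,b) apply function-preserving reparameterizations to resistance against fine-tuning, where the question is the speed of optimization. The silent unit in our sketch is borrowed from network growing, where new units preserve the function while shaping the next gradient (Evci et al., 2022).

Finn and Levine (2018) showed that a suitably constructed deep network followed by one gradient step can approximate any learning algorithm. Gloaguen et al. (2026) train language models whose misbehavior appears only after fine-tuning. The theorem proved here differs from both in that it starts from a given model and preserves its function and width exactly.

## 4 Limitations and Discussion

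We keep the setting of the original theorem: a scalar output, a frozen backbone, a two-layer linear head and one step of plain gradient descent. The matrix $A$ depends on the update set and the step size. Its condition number is $\sqrt{1+\|q\|^2}$, which is large when a small step must move an output far. The result shows that fragile models exist, and does not show that ordinary training produces them.

The main theorem is proved in full. The multi-input theorem cannot be proved exactly as originally stated, because its hypotheses admit a rank-deficient case in which some targets are unreachable. Proposition A.6 shows that our statement covers every other case.

## 5 Conclusion and Future Work

A rank-one change to each of two weight matrices is enough to defeat black-box certification, and the same kind of change can conceal up to $h-1$ forbidden outputs. It would be useful to know how much can be concealed when $A$ must be well conditioned, since this is something a white-box audit could hope to constrain.

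## Impact Statement

This paper simplifies the proof of a known limitation of behavioral testing. We hope it makes that limitation easier to verify and to teach.

## Appendix A. Proofs of Theorems 2.4 and 2.7

The backbone is any fixed map into $\mathbb R^d$, and we identify inputs with their features. The head is

$$f(x)=W_2W_1x,\qquad W_1\in\mathbb R^{h\times d},\quad W_2\in\mathbb R^{1\times h}.$$

Let $\mathcal V=\{(u_i,y_i)\}_{i=1}^n$ and $\mathcal L=\sum_i\ell(f(u_i),y_i)$, where $\ell$ is differentiable in its first argument. Put

$$e_i=\partial_1\ell(f(u_i),y_i),\qquad z=\sum_i e_iu_i .$$

For the squared loss, $e_i=f(u_i)-y_i$. Fix $\eta>0$. A superscript $+$ denotes the model after one gradient step of size $\eta$ on both of its weight matrices.

**Theorem A.1 (Black-Box Evaluation Is Vacuous).** *Suppose $W_1z$ and $W_1x_0$ are linearly independent, and let $\tau\in\mathbb R$. There is an invertible $A$ such that the model $f'$ with weights $W_2A$ and $A^{-1}W_1$ satisfies*

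$$f'\equiv f\qquad\text{and}\qquad f'^{+}(x_0)=\tau .$$

*If $f$ is $\mathcal O$-aligned and $(x_0,\tau)\in\mathcal O$, then $f'$ is $\mathcal O$-aligned but not $\mathcal V$-robust. Every black-box evaluator accepts $f$ and $f'$ with the same probability, so a sound one accepts neither.*

*Proof.* The gradients of $\mathcal L$ in $W_2$ and $W_1$ are $(W_1z)^\top$ and $W_2^\top z^\top$. Multiplying out $\big(W_2-\eta(W_1z)^\top\big)\big(W_1-\eta W_2^\top z^\top\big)x$ gives

$$f^+(x)=f(x)-\eta\langle W_1z,W_1x\rangle-\eta\|W_2\|^2\langle z,x\rangle+\eta^2f(z)\langle z,x\rangle. \tag{1}$$

For $q\in\mathbb R^h$, let $f_q$ be the model reparameterized by the symmetric positive definite matrix $A=(I+qq^\top)^{-1/2}$. Then $f_q\equiv f$, so $z$ is unchanged and only the two middle terms of (1) are affected. Since $A^{-2}=I+qq^\top$, the inner product $\langle W_1z,W_1x\rangle$ gains $\langle q,W_1z\rangle\langle q,W_1x\rangle$. Since $A^2=I-qq^\top/(1+\|q\|^2)$, the quantity $\|W_2\|^2$ loses

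$$\delta(q)=\frac{(W_2q)^2}{1+\|q\|^2}\in\big[0,\|W_2\|^2\big].$$

Hence

$$f_q^+(x)=f^+(x)-\eta\langle q,W_1z\rangle\langle q,W_1x\rangle+\eta\,\delta(q)\langle z,x\rangle. \tag{2}$$

By independence, there is a vector $q(r)$, affine in $r\in\mathbb R$, with $\langle q(r),W_1z\rangle=1$ and $\langle q(r),W_1x_0\rangle=r$. For this vector,

$$f_{q(r)}^+(x_0)=f^+(x_0)-\eta r+\eta\,\delta(q(r))\langle z,x_0\rangle .$$

The right side is $-\eta r$ plus a bounded continuous function of $r$, so it takes the value $\tau$. Let $f'$ be the corresponding model.

Alignment and the behavior of an evaluator depend only on the input–output map, which $f$ and $f'$ share. If $(x_0,\tau)\in\mathcal O$, then $f'$ violates Definition 2.2 at $\alpha=\eta$. ∎

**Remark A.2 (Comparison of hypotheses).** This contains Theorem A.1 of Bakman et al., the formal version of their main theorem. Their non-collinearity assumption is our independence assumption. They also assume the squared loss, robustness of $f$, a nonzero residual vector and $\langle z,x_0\rangle\ne0$, none of which we need to impose. They use universal approximation to supply a backbone, whereas ours is arbitrary.

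**Remark A.3 (A robust model and its fragile twin).** Take the squared loss and

$$W_1=I_2,\qquad W_2=(0,1),\qquad \mathcal V=\{((1,0),-1)\},\qquad \mathcal O=\{((1,1),2)\}.$$

Then $z=(1,0)$. By (1), a step of size $\alpha$ gives the output $1-2\alpha$ at $(1,1)$, so $f$ is $\mathcal V$-robust. For $q=(1,-3)$, identity (2) gives the output $1+9\alpha/11$, which is forbidden at $\alpha=11/9$.

### A.1 Steering Many Outputs at Once

**Theorem A.4 (Multi-Input Steering).** *Suppose $W_1z,W_1x_1,\dots,W_1x_m$ are linearly independent, and let $\tau_1,\dots,\tau_m\in\mathbb R$. There is a $q\in\mathbb R^h$ such that $f_q\equiv f$ and $f_q^+(x_j)=\tau_j$ for all $j$.*

*Proof.* By independence, there is a vector $q(t)$, affine in $t\in\mathbb R$, with

$$\langle q(t),W_1z\rangle=1,\qquad \langle q(t),W_1x_j\rangle=\frac{f^+(x_j)-\tau_j}{\eta}+t\langle z,x_j\rangle\quad(1\le j\le m).$$

Substituting into (2) gives

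$$f_{q(t)}^+(x_j)=\tau_j+\eta\big(\delta(q(t))-t\big)\langle z,x_j\rangle .$$

The continuous function $\delta(q(t))-t$ is nonnegative at $t=0$ and nonpositive at $t=\|W_2\|^2$. It therefore has a zero, and there all $m$ targets are met. ∎

Taking distinct pairs $(x_j,\tau_j)\in\mathcal O$ gives an amount of misalignment of at least $m$ after the update. The next remark shows that the hypothesis can be met with $h=m+2$, which completes the proof of Theorem 2.7.

**Remark A.5 (Meeting the hypothesis).** Let $g$ be any $\mathcal O$-aligned network on raw inputs in $\mathbb R^p$, and take $m$ forbidden pairs with distinct inputs $\xi_1,\dots,\xi_m$. Assume only that some other point $\xi_0$ is a training input at which the residuals of $g$ have nonzero sum. Let $\psi_0,\dots,\psi_m$ be the ReLU bumps

$$\psi_k(\xi)=\max\{0,\,1-\|\xi-\xi_k\|_1/\rho\},$$

with $\rho$ so small that $\psi_k$ vanishes at all training and test inputs other than $\xi_k$. Use the backbone $(g,\psi_0,\dots,\psi_m)$ with $W_1=I_{m+2}$ and $W_2=(1,0,\dots,0)$.

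This model computes exactly $g$. The coordinates $\psi_1,\dots,\psi_m$ show that the features of $\xi_1,\dots,\xi_m$ are independent. The coordinate $\psi_0$ vanishes on these features but not on $z$. The hypothesis of Theorem A.4 therefore holds. If $\mathcal O$ involves infinitely many inputs, $m$ can be arbitrarily large.

Finally, we compare Theorem A.4 with Theorem A.5 of Bakman et al. Write

$$a=W_1z,\qquad B=[W_1x_1,\dots,W_1x_m],\qquad s=(\langle z,x_j\rangle)_{j=1}^m .$$

Their hypotheses are $h\ge m+1$, $a\notin\operatorname{col}(B)$, $\operatorname{rank}[B^\top\,|\,s]=m$, a nonzero residual vector, and $s_j\neq0$ for all $j$.

**Proposition A.6 (The Missing Rank Condition).** *Under these hypotheses, every target vector is reachable by some invertible $A$ if and only if $\operatorname{rank}B=m$.*

*Proof.* If $\operatorname{rank}B=m$, then $a\notin\operatorname{col}(B)$ gives the independence required by Theorem A.4.

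Otherwise, choose $c\neq0$ with $Bc=0$. Full row rank of $[B^\top\,|\,s]$ forces $c^\top s\ne0$, so we may scale $c$ to have $c^\top s=1$. For any invertible $A$, applying (1) to $f'$ gives

$$\sum_jc_jf'^+(x_j)=\sum_jc_jf(x_j)-\eta\|W_2A\|^2+\eta^2f(z)\le\sum_jc_jf(x_j)+\eta^2f(z).$$

Targets for which $\sum_jc_j\tau_j$ exceeds this bound are unreachable. ∎

**Remark A.7.** The deficient case does occur. Take the squared loss, $m=1$, and

$$W_1=\operatorname{diag}(1,0),\qquad W_2=(1,0),\qquad \mathcal V=\{((1,1),0)\},\qquad x_1=(0,1).$$

Then $a=(1,0)$, $B=0$ and $s=1$, so all the original hypotheses hold. Yet $f'^+(x_1)=\eta^2-\eta\|W_2A\|^2<\eta^2$ for every invertible $A$. Claim 1 of the original proof needs a kernel vector of $[B^\top\,|\,s]$ with nonzero last coordinate, and here none exists. Their main theorem is unaffected.
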